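# $\mathcal H_\infty$ control problem for anticipative discrete-time systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the $\mathcal H_\infty$ control problem for a linear plant that may depend on its future inputs, when the controller must be causal but may vary in time. This problem is not convex in general. For a regular plant, we give the optimal level in terms of explicit singular values, and we show that nonlinear controllers with a continuous closed loop do no better. On a finite horizon the formula for linear controllers needs no regularity. For regular descriptor plants of order $n$, possibly improper and with $\kappa$ free initial conditions, we obtain Riccati conditions that are sufficient at every level and necessary at all but countably many. They yield a controller of order at most $n+\kappa$. The two Riccati solutions may together have up to $\kappa$ eigenvalues of the wrong sign.

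## I. INTRODUCTION

The classical theory of $\mathcal H_\infty$ control assumes a causal plant. For time-invariant plants it leads to two Riccati equations with semidefinite solutions [1], [2]. For time-varying plants it leads to Arveson's distance formula [3], [4].

An improper discrete-time system is not causal: its output depends on future inputs. Tudor, Oară and Sabău [5] gave sufficient Riccati conditions for such systems, and Poppe [6] gave necessary and sufficient conditions for descriptor systems in terms of matrix pencils. In [5] the feedback must make the closed loop causal. This requires an instantaneous loop, since no strictly proper controller can make the loop around an improper control channel proper.

In many models anticipation cannot be removed. Examples are descriptor equations with boundary conditions at both ends [7] and economies whose agents foresee the future [8]–[10]. What one asks of a causal controller there is that the loop have exactly one square-summable solution. We solve the $\mathcal H_\infty$ problem in this sense.

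The difficulty is the loss of convexity. Causal controllers are not quadratically invariant [11] under an anticipative plant, and under invertibility hypotheses quadratic invariance is necessary for convexity [12]. Exact $\mathcal H_\infty$ solutions for triangular controllers, such as [4] and [13], assume a control channel with the same triangular structure. To our knowledge, no exact solution for an arbitrary channel was known.

We prove two theorems for regular plants.

- Theorem 3 extends Arveson's formula to linear fractional transformations. Where the classical formula takes the norm of an operator at time $t$, ours takes its singular value of index $r_t+1$. Here $r_t$ is the rank with which future controls act on past measurements.
- Theorem 5 gives a realization-based solution. The conditions $X\le0$, $Z\le0$ of [5] become a bound on the number of positive eigenvalues. The controller is an observer followed by a finite queue.

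Several tools are borrowed. Viewing a solution as a maximal negative subspace goes back to Ball and Helton [14], and the role of hidden trajectories is as in Willems and Trentelman [15]. We use the generalized Popov theory of [2] and the indefinite Kalman filter of [16]. Higher singular values and inertia counts are familiar from Hankel-norm approximation [17]–[19], where the approximant may have a noncausal part of small rank. Here the controller must be exactly causal.

Section II fixes notation and Section III states the problem. Section IV contains the results, Section V an example and Section VI the conclusions. The proofs are in the Appendix.

## II. PRELIMINARIES

All spaces are complex. The number of positive eigenvalues of a Hermitian matrix or form $M$ is $\nu(M)$. A square matrix is *stable* if its eigenvalues lie in the open unit disk. For a bounded operator $\Gamma$, let
$$\sigma_j(\Gamma)=\sup_{\dim\mathcal L=j}\ \min_{x\in\mathcal L,\ \|x\|=1}\|\Gamma x\|,$$
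with $\sigma_j(\Gamma)=0$ if the domain has dimension less than $j$.

We use Parrott's theorem [20] in the following form.

**Lemma 1.** *Let $H_1,H_2$ be Hilbert spaces. Let $A_1$ be a contraction from a subspace of $H_1$ to $H_2$, and $A_2$ a contraction from a subspace of $H_2$ to $H_1$, with $\langle A_1x,y\rangle=\langle x,A_2y\rangle$. Then some contraction $H_1\to H_2$ extends $A_1$ and has an adjoint that extends $A_2$.*

We also use standard facts about operators on $\ell^2(\mathbb Z_+)$ of the form "block Toeplitz with continuous symbol, plus compact" [21].

- The class is closed under products, adjoints and inverses, and the symbol respects these operations.
- If such an operator is bounded below, or uniformly negative, so is its symbol.
- If the symbol is invertible on the unit circle, the operator is Fredholm.
- The compression to times $k\ge t$, shifted back to time $0$, converges in norm to the Toeplitz part as $t\to\infty$.

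## III. PROBLEM FORMULATION

At time $k\ge0$ the control $u_k$ and the measurement $y_k$ have finite dimensions, which may depend on $k$ and may be zero. Let $U$ and $Y$ be the corresponding $\ell^2$ spaces and let $\mathcal C=U\oplus Y$. Let $\Pi_t$ be truncation to the times $k<t$, and put
$$m(t)=\dim\Pi_tU,\qquad p(t)=\dim\Pi_tY .$$

A *plant* is a Hilbert space $\mathcal B$ of trajectories with three bounded linear maps: the disturbance $w:\mathcal B\to W$, the regulated output $e:\mathcal B\to\mathcal E$, and $c=(u,y):\mathcal B\to\mathcal C$. Here $W$ and $\mathcal E$ are Hilbert spaces. No causality is assumed. The basic example is $\mathcal B=W\oplus U$ with
$$e=T_{11}w+T_{12}u,\qquad y=T_{21}w+T_{22}u,\tag{1}$$
where the $T_{ij}$ are arbitrary bounded operators.

A *controller* is a system of equations $u_k=\sum_{j\le k}K_{kj}y_j$. As usual, it need not be stable by itself. Let $\mathcal G_K\subset\mathcal C$ be its space of square-summable solutions. The controller is *admissible* if, for all $w_\circ\in W$ and $d\in\mathcal C$, there is exactly one $b\in\mathcal B$ with
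$$wb=w_\circ,\qquad cb+d\in\mathcal G_K .$$
By the open mapping theorem, $b$ then depends boundedly on $(w_\circ,d)$. The *gain* is the norm of $w_\circ\mapsto eb$ for $d=0$.

The problem is to find the infimum $\gamma_{\rm opt}$ of the gains of admissible controllers, and controllers that approach it. We set $\gamma_{\rm opt}=\infty$ if none is admissible.

We call the plant *regular* if the following hold.

**(H$_1$)** The map $w$ is onto and $(w,c)$ is bounded below. If $\dim U<\infty$, then $\dim\ker w=\dim U$.

**(H$_2$)** The map $c$ is onto and $(w,e)$ is bounded below.

**Remark 2.** Hypothesis (H$_1$) is necessary for an admissible controller to exist, and it always holds for (1). For (1), hypothesis (H$_2$) says that $T_{21}$ is onto and $T_{12}$ is bounded below.

If only (H$_1$) holds, add a disturbance $d\in\mathcal C$ and replace $c$ by $c+\rho d$ and $e$ by $(e,\rho c)$, with $\rho>0$. The new plant is regular and has the same admissible controllers. Each gain is at least its old value and tends to it as $\rho\to0$. Hence the optimal levels converge to $\gamma_{\rm opt}$.

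Strictly causal and delayed controllers are covered by relabelling the times of $y$.

## IV. MAIN RESULT

Let the plant be regular. The trajectories on which the controller has neither seen nor done anything before time $t$ form the space $\mathcal B_t=\ker\Pi_tc$. Its image $W_t=w\mathcal B_t$ is closed and of finite codimension in $W$. For $w_\circ\in W_t$, let $\Gamma_tw_\circ$ be the element of least norm in
$$\{eb:\ b\in\mathcal B_t,\ wb=w_\circ\}.$$
This set is closed by (H$_2$), and $\Gamma_t$ is a bounded linear operator. Define
$$r_t=p(t)-\operatorname{codim}W_t,\qquad \gamma_t=\sigma_{r_t+1}(\Gamma_t),$$
with $\gamma_t=\infty$ if $r_t<0$. In particular $\gamma_0=\|\Gamma_0\|$. For the plant (1), writing $H_t=\Pi_tT_{22}(I-\Pi_t)$, we have
$$W_t=\{w_\circ:\ \Pi_tT_{21}w_\circ\in\operatorname{ran}H_t\},\qquad r_t=\operatorname{rank}H_t .\tag{2}$$
Finally, the gain on the trajectories hidden from the controller is
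$$\gamma_{\rm h}=\sup\{\|eb\|:\ cb=0,\ \|wb\|\le1\}.$$

**Theorem 3.** *For every regular plant,*
$$\boxed{\ \gamma_{\rm opt}=\max\Big\{\gamma_{\rm h},\ \sup_{t\ge0}\gamma_t\Big\}.\ }\tag{3}$$
*Moreover, consider a nonlinear controller $u_k=K_k(y_0,\dots,y_k)$. Suppose that each $w_\circ\in W$ produces exactly one closed-loop trajectory in $\mathcal B$, that each $y_k$ is continuous in $w_\circ$, and that $\|e\|\le\gamma\|w_\circ\|+\mathrm{const}$ with $\gamma\ge0$. Then $\gamma\ge\gamma_{\rm opt}$.*

**Corollary 4.** *Let the $T_{ij}$ be arbitrary finite matrices, with $u$ and $y$ divided into $N$ blocks. Define $W_t$ and $r_t$ by (2), and $\Gamma_t$ as above. Then*
$$\inf_K\big\|T_{11}+T_{12}K(I-T_{22}K)^{-1}T_{21}\big\|=\max_{0\le t\le N}\sigma_{r_t+1}(\Gamma_t),$$
*where $K$ ranges over the block lower triangular matrices for which $I-T_{22}K$ is invertible.*

If $T_{22}$ is causal, every $r_t$ is zero and we recover the formulas of [3], [4]. For a nonconvex case, take two scalar blocks, $T_{12}=T_{21}=I$ and $T_{22}=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$. The closed loops are then dense in a translate of the set of singular $2\times2$ matrices, and the corollary gives the Eckart–Young distance to that set.

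We turn to realizations. Let $|\alpha|=1$, $\beta=\bar\alpha$ and $z_0=\alpha/\beta$. As in [5], consider a centered realization of order $n$,
$$\mathbf T(z)=\begin{bmatrix}D_1\\D_2\end{bmatrix}+\begin{bmatrix}C_1\\C_2\end{bmatrix}(zE-A)^{-1}B(\alpha-\beta z),$$
with $A-z_0E$ invertible. Its input is $v_k=(w_k,u_k)\in\mathbb C^{m_1}\oplus\mathbb C^{m_2}$, where $m_1,m_2\ge1$. We assume stabilizability from the whole input, which holds for minimal realizations:
$$\operatorname{rank}[\,A-zE\ \ B\,]=n\quad(|z|\ge1),\qquad\operatorname{rank}[\,E\ \ B\,]=n .\tag{4}$$
In the time domain the system reads
$$\begin{aligned}\xi_k&=Ex_k+\beta Bv_k,& e_k&=C_1x_k+D_1v_k,\\ \xi_{k+1}&=Ax_k+\alpha Bv_k,& y_k&=C_2x_k+D_2v_k .\end{aligned}\tag{5}$$

Fix $V\in\mathbb C^{n\times\kappa}$ of rank $\kappa$. Let $\mathcal B$ consist of the $\ell^2$ solutions $(x,v)$ of (5) with $\xi_0\in\operatorname{ran}V$. Thus $\kappa$ initial conditions are free to depend on the future.

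For $\kappa=0$ and a time-invariant admissible controller, the closed loop commutes with the shift. It is therefore causal and stable, as required in [5]. If $A-zE$ has no eigenvalue on the unit circle, one may instead leave free the modes outside the disk, including those at infinity. Then $\mathbf T$ acts by two-sided convolution, so that, for example, $z$ is the advance operator.

Fix $\gamma>0$ and put $R=D_1^*D_1-\operatorname{diag}(\gamma^2I_{m_1},0)$. The first Riccati equation is the descriptor equation of [5]:
$$E^*XE-A^*XA+C_1^*C_1=F^*RF,\qquad F=-R^{-1}\big(B^*X(\alpha E-\beta A)+D_1^*C_1\big).\tag{6}$$
A Hermitian solution $X$ is *stabilizing* if $E+\beta BF$ is invertible and
$$\hat A=(A+\alpha BF)(E+\beta BF)^{-1}$$
is stable. Write $c_k=(u_k,y_k)=C_cx_k+D_cv_k$, and put
$$\hat B=(\alpha I-\beta\hat A)B,\qquad \hat C=(C_c+D_cF)(E+\beta BF)^{-1},\qquad \hat D=D_c-\beta\hat CB .$$
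Let $X_0=V^*XV$. The second equation is the following recursion, started at $Z_0=-VX_0^{-1}V^*$ (zero if $\kappa=0$):
$$\begin{aligned}\Delta_t&=\hat CZ_t\hat C^*+\hat DR^{-1}\hat D^*,\\ G_t&=(\hat AZ_t\hat C^*+\hat BR^{-1}\hat D^*)\Delta_t^{-1},\\ Z_{t+1}&=\hat AZ_t\hat A^*+\hat BR^{-1}\hat B^*-G_t\Delta_tG_t^* .\end{aligned}\tag{7}$$
Put $\delta_t=\sum_{k<t}(\nu(\Delta_k)-m_2)$, and consider three conditions.

**(C$_1$)** The matrix $R$ is invertible and $\nu(R)=m_2$. Equation (6) has a stabilizing solution $X$, the matrix $X_0$ is invertible, and $\nu(X_0)=\nu(X)$.

**(C$_2$)** Every $\Delta_t$ is invertible, and $(Z_t,\Delta_t,G_t)$ converges to a triple $(Z,\Delta,G)$ with $\Delta$ invertible and $\hat A-G\hat C$ stable.

**(C$_3$)** We have $\delta_t\ge0$ for all $t$, and $\delta_t=\kappa-\nu(X)-\nu(Z)$ for all large $t$.

The controller starts from the observer
$$\varepsilon_k=c_k-\hat C\hat\xi_k,\qquad\hat\xi_{k+1}=\hat A\hat\xi_k+G_k\varepsilon_k,\qquad\hat\xi_0=0 .\tag{8}$$
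Let the columns of $S_k$ be an orthonormal basis of the positive spectral subspace of $\Delta_k$. At time $k$, append the entries of $S_k^*\varepsilon_k$ to a first-in, first-out queue, initially empty. Remove the $m_2$ oldest entries and call them $g_k$. The control $u_k$ is the solution of the linear equation
$$g_k+\eta u_k=0,\tag{9}$$
where $\eta$ is a small scalar. Before time $t$ the queue has length $\delta_t$.

**Theorem 5.** *Assume (4), and let the plant defined by (5) and $V$ be regular.*

*(i) Suppose (C$_1$)–(C$_3$) hold. For all sufficiently small $\eta$ outside a countable set, (8)–(9) is an admissible controller with gain less than $\gamma$ and at most $n+\kappa$ states. Its coefficients can be made constant after a finite time.*

*(ii) Conversely, (C$_1$)–(C$_3$) hold for all $\gamma>\gamma_{\rm opt}$ outside a countable set.*

*(iii) Under (C$_1$)–(C$_3$), $\delta_t=\kappa-\nu(X)-\nu(Z_t)$ for every $t$. In particular,*
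$$\boxed{\ \nu(X)+\nu(Z_t)\le\kappa\quad\text{for all }t\ge0.\ }$$

**Remark 6.** For $\kappa=0$ the conditions force $X\le0$, $Z\le0$ and $\nu(\Delta_t)=m_2$, and the queue stays empty. These are the familiar sign and inertia conditions [5], [16]. For $\kappa>0$, a step with too few positive eigenvalues can be offset by an earlier step with too many.

## V. A NUMERICAL EXAMPLE

For real $a$, consider the improper plant
$$e_k=u_k-\tfrac12u_{k+1}-aw_k-w_{k-1},\qquad y_k=w_k+u_{k+1},\qquad w_{-1}=0 .$$
It has the form (1) with $T_{12}$ and $T_{21}$ invertible. So it is regular and $\gamma_0=\gamma_{\rm h}=0$.

Let $t\ge1$. Then $r_t=1$. On $\mathcal B_t$ we have $w_k=e_k=0$ for $k<t-1$, and
$$u_t=-w_{t-1},\qquad e_{t-1}=(\tfrac12-a)w_{t-1}.$$
The remaining outputs are restricted only by
$$\sum_{j\ge0}2^{-j}e_{t+j}=-2w_{t-1}-(a+\tfrac12)\sum_{j\ge0}2^{-j}w_{t+j}.$$
The sequence $(2^{-j})$ has norm $2/\sqrt3$, so Theorem 3 gives
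$$\gamma_{\rm opt}=\sigma_2\begin{bmatrix}\frac12-a&0\\ \sqrt3&a+\frac12\end{bmatrix}.$$
For $a=\frac32$ this is $\sqrt3-1$. We now take $a=\frac12$ and compare three designs.

*Optimal controller.* Here $e_0=u_0-\frac12y_0$, and $e_k=2u_k-\frac12y_k-y_{k-1}$ for $k\ge1$. Thus
$$u_0=\tfrac12y_0,\qquad u_k=\tfrac14y_k+\tfrac12y_{k-1}\quad(k\ge1)$$
has gain $0$. It is admissible because $T_{12}$ is invertible.

*Time-invariant controllers.* Every admissible one has gain greater than $\frac14$. Suppose not, and let $w$ be the unit pulse. Then
$$|u_0|=\Big|1+\sum_k2^{-k}e_k\Big|\ge1-\tfrac1{2\sqrt3}>\tfrac23 .$$
Delaying $(u,y)$ by one step gives another closed-loop trajectory. Its disturbance is $(-u_0,1,0,\dots)$, and its output is $e$ delayed, with $u_0$ added at time $1$. Hence $|u_0|\le\frac14(2+|u_0|)$, that is, $|u_0|\le\frac23$, a contradiction.

*Causal closed loop.* Suppose a rational $\mathbf K$ makes all closed-loop maps proper and stable. Put $\mathbf Q=\mathbf K(1-z\mathbf K)^{-1}$. Then $\mathbf Q$ and $z(1+z\mathbf Q)$ are proper and stable. The closed loop $(1-\frac z2)\mathbf Q-\frac12-z^{-1}$ therefore equals $0$ at $z=\infty$ and $-1$ at $z=2$. By the Schwarz lemma its norm is at least $2$.

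## VI. CONCLUSIONS

For regular plants, $\mathcal H_\infty$ control by causal feedback can be solved exactly without causality of the plant. Each unit of anticipation rank removes one singular value from the distance formula. Each free initial condition allows one more Riccati eigenvalue of the wrong sign.

The controllers constructed here may be open-loop unstable and may have large coefficients. We do not claim that $\gamma_{\rm opt}$ is attained. The best time-invariant controller can be strictly worse, as Section V shows, and we have not determined it.

## APPENDIX

Throughout, the plant is regular unless stated otherwise. For $\gamma>0$ put
$$J=e^*e-\gamma^2w^*w,\qquad q(b,b')=\langle Jb,b'\rangle,\qquad q(b)=\|eb\|^2-\gamma^2\|wb\|^2 .$$
We call $q$ *nondegenerate* on a closed subspace if the compression of $J$ to that subspace is invertible.

**Lemma 7.** *Let $\gamma>\gamma_0$.*

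*(i) The space $\mathcal B$ is the $q$-orthogonal direct sum of $\mathcal B^+=\ker w$ and $\mathcal B^-=\{b:eb\perp e\mathcal B^+\}$. The form $q$ is uniformly positive on $\mathcal B^+$ and uniformly negative on $\mathcal B^-$. Hence $J$ is invertible and $J^{-1}w^*W\subset\mathcal B^-$.*

*(ii) Let $\mathcal P$ and $\mathcal H$ be $q$-orthogonal subspaces, with $q\ge0$ on $\mathcal P$ and $q\le0$ on $\mathcal H$. Then $\ker w$ has a closed complement $\mathcal N\supset\mathcal H$ that is $q$-orthogonal to $\mathcal P$ and on which $q\le0$.*

*(iii) Let $N$ be a bounded surjection from $\mathcal B$ onto a Hilbert space. Then $NJ^{-1}N^*$ is invertible if and only if $q$ is nondegenerate on $\ker N$. In that case $\mathcal B=\ker N\oplus\operatorname{ran}J^{-1}N^*$, and the sum is $q$-orthogonal. In every case, $\gamma NJ^{-1}N^*$ has a uniformly positive derivative in $\gamma$.*

**Proof.** (i) By (H$_2$), $e$ is bounded below on $\mathcal B^+$. This gives the decomposition and the positivity. On $\mathcal B^-$ we have $eb=\Gamma_0wb$, so $q(b)\le-(\gamma^2-\gamma_0^2)\|wb\|^2$, and $w$ is bounded below there by (H$_2$). Finally, $J^{-1}w^*W$ is $q$-orthogonal to $\ker w$.

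(ii) Give $\mathcal B^\pm$ the inner products $\pm q$. Then $\mathcal H$ and $\mathcal P$ are graphs of partially defined contractions $\mathcal B^-\to\mathcal B^+$ and $\mathcal B^+\to\mathcal B^-$. Their $q$-orthogonality is the hypothesis of Lemma 1. Take for $\mathcal N$ the graph of the extension.

(iii) The equivalence is the Schur complement criterion. For the decomposition, subtract $J^{-1}N^*(NJ^{-1}N^*)^{-1}Nb$ from $b$. The derivative of $J/\gamma$ is $-\gamma^{-2}e^*e-w^*w$, which is uniformly negative by (H$_2$). Since $N^*$ is bounded below, the last claim follows. ∎

Call a bounded operator $L:\mathcal C\to U$ *well posed* if $(w,Lc):\mathcal B\to W\oplus U$ is invertible. Its gain is the norm of $wb\mapsto eb$ on $\ker Lc$. By the Neumann series, small perturbations of $L$ are well posed and change the gain little. How small they must be depends only on the plant and on $\|(w,Lc)^{-1}\|$.

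**Lemma 8.** *Let $L$ be well posed and causal, that is, $\Pi_tL=\Pi_tL\Pi_t$ for all $t$. For all small $\eta$ outside a countable set, the equation $L(u,y)+\eta u=0$ defines an admissible controller. Its gain tends to that of $L$ as $\eta\to0$.*

**Proof.** In the $k$th equation the coefficient of $u_k$ is a square matrix plus $\eta I$. Outside a countable set of $\eta$, all these coefficients are invertible, and the equations can be solved successively. This defines a controller with $\mathcal G_K=\ker L_\eta$, where $L_\eta(u,y)=L(u,y)+\eta u$. The closed-loop equations are $(w,L_\eta c)b=(w_\circ,-L_\eta d)$, and $L_\eta$ is a small perturbation of $L$. ∎

For $\gamma>\gamma_0$, let
$$\Psi=cJ^{-1}c^*,$$
and let $\Psi_t$ be its compression to the finite-dimensional space $\Pi_t\mathcal C$. For $f\in\mathcal C$ put $f^\sharp=J^{-1}c^*f$. Then
$$q(b,f^\sharp)=\langle cb,f\rangle,\qquad q(f^\sharp)=\langle\Psi f,f\rangle .\tag{10}$$

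**Proof (Theorem 3).** *Step 1: the lower bound.* Take a nonlinear controller as in the statement. Admissible linear controllers are a special case. Let $b(w_\circ)$ be the closed-loop trajectory.

If $ch=0$, then $b(0)+h$ satisfies the controller equations. By uniqueness it equals $b(wh)$. Replacing $h$ by large multiples gives $\|eh\|\le\gamma\|wh\|$. Thus $\gamma\ge\gamma_{\rm h}$.

Let $\mathcal L\subset W$ have dimension $p(t)+1$. By the Borsuk–Ulam theorem, every sphere about $0$ in $\mathcal L$ contains points $\pm w_\circ$ that produce the same $\Pi_ty$. By causality they produce the same $\Pi_tu$. Hence $\frac12(b(w_\circ)-b(-w_\circ))\in\mathcal B_t$, and so
$$w_\circ\in W_t,\qquad\|\Gamma_tw_\circ\|\le\gamma\|w_\circ\|+\mathrm{const}.$$
If $r_t<0$, we could take $\mathcal L\subset W_t^\perp$, a contradiction. So $r_t\ge0$. Take $\mathcal L=\mathcal L_0\oplus W_t^\perp$, where $\mathcal L_0\subset W_t$ is any subspace of dimension $r_t+1$. Then $w_\circ\in\mathcal L_0$. Letting the radius tend to infinity gives $\gamma_t\le\gamma$.

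For the upper bound, fix a finite $\gamma$ greater than the right side of (3).

*Step 2: an inertia count.* We claim that
$$\nu(\Psi_t)\ge m(t)\quad\text{for all }t.\tag{11}$$
Otherwise $\Psi_t\le0$ on a subspace of $\Pi_t\mathcal C$ of dimension $p(t)+1$. On that subspace $\|ef^\sharp\|\le\gamma\|wf^\sharp\|$, so $f\mapsto wf^\sharp$ is injective by (H$_2$). Its image meets $W_t$ in dimension at least $r_t+1$.

Let $w_\circ=wf^\sharp$ lie in this intersection. Choose $b\in\mathcal B_t$ with $wb=w_\circ$ and $eb=\Gamma_tw_\circ$. By (10), $q(b,f^\sharp)=0$. Therefore
$$\gamma^2\|w_\circ\|^2=\langle\Gamma_tw_\circ,ef^\sharp\rangle\le\gamma\|\Gamma_tw_\circ\|\,\|w_\circ\| .$$
This gives $\gamma_t\ge\gamma$, a contradiction.

*Step 3: a closed loop.* In finite dimension, every positive definite subspace of a Hermitian form extends to one of the largest possible dimension. By (11) and induction, there are nested subspaces $\mathcal P_t\subset\Pi_t\mathcal C$ of dimension $m(t)$ on which $\Psi$ is positive definite. Let $\mathcal P$ be the closure of their union.

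By (10), $q\ge0$ on $\mathcal P^\sharp$, and $\mathcal P^\sharp$ is $q$-orthogonal to $\ker c$. Also $q\le0$ on $\ker c$, because $\gamma>\gamma_{\rm h}$. Lemma 7(ii) gives a closed complement $\mathcal N\supset\ker c$ of $\ker w$, which is $q$-orthogonal to $\mathcal P^\sharp$ and on which $\|eb\|\le\gamma\|wb\|$.

Put $\mathcal G=c\mathcal N$. Since $c$ is onto and $\ker c\subset\mathcal N$, the space $\mathcal G$ is closed and $c^{-1}\mathcal G=\mathcal N$. Moreover,
$$\mathcal P\subset\mathcal G^\perp,\qquad\dim\mathcal G^\perp=\dim\ker w .$$

*Step 4: causal equations.* Number the scalar components of $u$ chronologically, and let $\tau(j)$ be the time of the $j$th. Choose an orthonormal basis $f_1,f_2,\dots$ of $\mathcal P$ whose first $m(t)$ elements span $\mathcal P_t$, for each $t$. Then $f_j$ vanishes after time $\tau(j)$. Complete it to an orthonormal basis of $\mathcal G^\perp$ by at most countably many vectors $f'_i$.

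If $\dim U<\infty$, then $\mathcal P=\mathcal G^\perp$ by (H$_1$), and there are no $f'_i$. Otherwise $\tau(j)\to\infty$. In that case, insert the $f'_i$ into the list of the $f_j$, at nonadjacent positions $j_1<j_2<\cdots$. Given $\rho>0$, take $j_i$ so large that the part of $f'_i$ after time $\tau(j_i)$ has norm at most $2^{-i}\rho$. The insertions move each $f_j$ only to a later position.

Call the resulting list $(h_j)$, and define $L_0:\mathcal C\to U$ by $L_0f=(\langle f,h_j\rangle)_j$. This is a coisometry with kernel $\mathcal G$. It is therefore well posed, with gain at most $\gamma$. The norm of $(w,L_0c)^{-1}$ does not depend on the order of the list.

Truncating each $h_j$ after time $\tau(j)$ gives a causal $L$ with $\|L-L_0\|\le\rho$. Take $\rho$ small and apply Lemma 8. This proves $\gamma_{\rm opt}\le\gamma$. ∎

**Proof (Corollary 4).** Here admissibility means that $I-T_{22}K$ is invertible. Add a disturbance $d$, and replace $y$ by $y+\rho d$ and $e$ by $(e,\rho u)$. The new plant is regular, has the same $r_t$, and satisfies $\gamma_t=\gamma_{\rm h}$ for $t\ge N$. As in Remark 2, its optimal level tends to the original one as $\rho\to0$. It remains to pass to the limit in the singular values.

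Choose a matrix $\left[\begin{smallmatrix}M_1\\M_2\end{smallmatrix}\right]$ on $\Pi_tY$, of full row rank and with kernel $\operatorname{ran}H_t$, such that $M_1\Pi_tT_{21}$ has full row rank and $M_2\Pi_tT_{21}=0$. The domain of the perturbed operator $\Gamma_t^\rho$ is given by
$$M_1\Pi_t(T_{21}w+\rho d)=0,\qquad M_2\Pi_td=0 .$$
These equations keep full row rank at $\rho=0$. So the domains converge to $W_t\oplus\ker M_2\Pi_t$.

Next, $\|\Gamma^\rho_t(w,d)\|^2=\varphi_\rho(w,\Pi_t(T_{21}w+\rho d))$, where
$$\varphi_\rho(w,g)=\min\{\|T_{11}w+T_{12}u\|^2+\rho^2\|u\|^2:\ \Pi_tu=0,\ H_tu=-g\}.$$
These quadratic forms converge to $\varphi_0$ on the fixed finite-dimensional space $W\oplus\operatorname{ran}H_t$. Hence the singular values of $\Gamma_t^\rho$ converge to those of $[\,\Gamma_t\ \ 0\,]$. ∎

From now on the hypotheses of Theorem 5 are in force. Let $\mathcal F$ be the space of all $\ell^2$ solutions of (5), with $\xi_0$ unrestricted. The form $q$ is defined on $\mathcal F$ by the same formula. For invertible $R$, expanding both sides shows that (6) is equivalent to the identity
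$$|e_k|^2-\gamma^2|w_k|^2+\xi_k^*X\xi_k-\xi_{k+1}^*X\xi_{k+1}=s_k^*Rs_k,\qquad s_k=v_k-Fx_k,\tag{12}$$
in the variables $(x_k,v_k)$. Suppose (12) holds, $E+\beta BF$ is invertible and $\hat A$ is stable. Then $(\xi_0,s)\in\mathbb C^n\oplus\ell^2$ are free coordinates on $\mathcal F$, and
$$\xi_{k+1}=\hat A\xi_k+\hat Bs_k,\qquad c_k=\hat C\xi_k+\hat Ds_k,\qquad q=-\xi_0^*X\xi_0+\sum_ks_k^*Rs_k .\tag{13}$$
On $\mathcal B$ we write $\xi_0=V\zeta$.

**Proposition 9.** *Condition (C$_1$) implies $\gamma>\gamma_0$. Conversely, it holds for all $\gamma>\gamma_0$ with at most $\kappa$ exceptions.*

**Proof.** Assume (C$_1$). Let $\mathcal R_-$ be the negative spectral subspace of $R$, which has dimension $m_1$. Let $\mathcal N_1\subset\mathcal B$ consist of the trajectories with all $s_k\in\mathcal R_-$ and with $\zeta$ in the positive spectral subspace of $X_0$. Let $\mathcal N_0\subset\mathcal N_1$ be given by $\zeta=0$. The form $q$ is uniformly negative on $\mathcal N_1$, so $w$ is bounded below there.

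On $\mathcal N_0$, the map $s\mapsto w$ is a Toeplitz operator with a square symbol. That symbol is thus invertible on the circle. So every $w_\circ\in W$, extended by zero to negative times, is produced by a unique two-sided $\ell^2$ sequence $s$ with values in $\mathcal R_-$. Summing (12) over $k<0$ gives
$$\xi_0^*X\xi_0=\sum_{k<0}\big(|e_k|^2-s_k^*Rs_k\big).$$
This is positive unless $s_k=0$ for all $k<0$, that is, unless $w_\circ\in w\mathcal N_0$. Hence
$$\operatorname{codim}w\mathcal N_0\le\nu(X)=\dim\mathcal N_1/\mathcal N_0 .$$
It follows that $w\mathcal N_1=W$, and uniform negativity gives $\gamma_0<\gamma$.

Conversely, let $\gamma>\gamma_0$. In terms of power series in $\lambda=1/z$, the state equations in (5) read
$$(E-\lambda A)x+(\beta-\alpha\lambda)Bv=\xi_0 .$$
By (4) and the invertibility of $A-z_0E$, the coefficient matrix has full row rank for $|\lambda|\le1$. It has a rational right inverse without poles there, so every $\xi_0$ occurs in $\mathcal F$.

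Apply Lemma 7(iii) to the surjection $\zeta:\mathcal B\to\mathbb C^\kappa$. Each eigenvalue of $\gamma\zeta J^{-1}\zeta^*$ vanishes at most once. So, with at most $\kappa$ exceptional values of $\gamma$, the form $q$ is nondegenerate on $\mathcal F_0=\{\xi_0=0\}$. Then $\mathcal F=\mathcal F_0\oplus\mathcal S$, where $\mathcal S$ is the $q$-orthogonal complement of $\mathcal F_0$, and $\xi_0:\mathcal S\to\mathbb C^n$ is bijective. Define $X$ by $q=-\xi_0^*X\xi_0$ on $\mathcal S$.

Delay maps $\mathcal F_0$ into itself, so the backward shift maps $\mathcal S$ into itself. It is stable there, because the trajectories are square summable. If $x_0=0$ for an element of $\mathcal S$, then $\xi_1=z_0\xi_0$. As $|z_0|=1$, that element is zero. Hence $x_0$ also parametrizes $\mathcal S$, and $v_k=Fx_k$ on $\mathcal S$ for some matrix $F$. It follows that $E+\beta BF$ is invertible and $\hat A$ is stable.

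Let $\omega$ be the Hermitian form in $(x_0,v_0)$ on the left of (12). Every pair $(x_0,v_0)$ is the first term of some $b\in\mathcal F$. For $b'\in\mathcal S$ we have
$$q(b,b')=-\xi_0(b')^*X\xi_0(b).$$
Subtract the same identity for the backward shifts of $b$ and $b'$. The result says that the graph of $F$ lies in the kernel of $\omega$. Since $\omega$ equals $v_0^*Rv_0$ when $x_0=0$, identity (12) follows, and hence (13).

Nondegeneracy on $\mathcal F_0$ and on $\mathcal B$ now makes $R$ and $X_0$ invertible. Thus $X$ is a stabilizing solution of (6).

By Lemma 7(i), $wJ^{-1}w^*$ is uniformly negative. By (13) it is Toeplitz plus compact, with symbol $\mathbf WR^{-1}\mathbf W^*$, where $\mathbf W$ is the transfer matrix from $s$ to $w$. So $R$ has at least $m_1$ negative eigenvalues. It is nonnegative on the control coordinates, so $\nu(R)=m_2$.

Finally, let $V^*X\xi=0$, and let $b'\in\mathcal S$ start at $\xi$. Then $b'$ is $q$-orthogonal to $\mathcal B$. Choose $b\in\mathcal B^-$ with $wb=wb'$. We get
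$$\gamma^2\|wb'\|^2=\langle eb,eb'\rangle\le\gamma\|wb'\|\,\|eb'\|,$$
so $\xi^*X\xi=-q(b')\le0$. As $X_0$ is invertible, this proves $\nu(X_0)=\nu(X)$. ∎

Assume (C$_1$). Let $\mathcal O\xi=(\hat C\hat A^k\xi)_{k\ge0}$, and let $\mathcal T$ be the causal Toeplitz operator $s\mapsto c$ in (13). For Hermitian $Z'$, put
$$\Psi[Z']=\mathcal OZ'\mathcal O^*+\mathcal TR^{-1}\mathcal T^* .$$
Then $\Psi=\Psi[Z_0]$. The leading block of $\Psi[Z_t]$ is $\Delta_t$. If it is invertible, the column below it is $\mathcal OG_t\Delta_t$, and its Schur complement is $\Psi[Z_{t+1}]$.

Thus (7) is block Gaussian elimination of $\Psi$. All $\Delta_t$ are invertible if and only if all $\Psi_t$ are. In that case, entrywise,
$$\Psi=\Theta\operatorname{diag}(\Delta_k)\,\Theta^*,\qquad\text{and so}\qquad\nu(\Psi_t)=\delta_t+tm_2 .\tag{14}$$
Here $\Theta$ is the unit lower triangular map $\varepsilon\mapsto c$ defined by (8).

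Under (C$_2$), both $\Theta$ and $\operatorname{diag}(\Delta_k)$ are bounded with bounded inverses. Then $\Psi$ is invertible. By Lemma 7(iii), $q$ is nondegenerate on $\ker c$, and every $b\in\mathcal B$ is uniquely $h+(\Psi^{-1}cb)^\sharp$ with $h\in\ker c$. With $\varepsilon=\Theta^{-1}cb$, the pair $(h,\varepsilon)$ gives free coordinates on $\mathcal B$, and
$$q(b)=q(h)+\langle\Psi^{-1}cb,cb\rangle=q(h)+\sum_k\varepsilon_k^*\Delta_k^{-1}\varepsilon_k .\tag{15}$$

**Proposition 10.** *Conditions (C$_1$) and (C$_2$) hold for all $\gamma>\max\{\gamma_0,\gamma_{\rm h}\}$ outside a countable set.*

**Proof.** Exclude the exceptional values of Proposition 9. By Lemma 7(iii), each eigenvalue of $\gamma\Psi_t$ vanishes at most once. After excluding countably many further values, all $\Psi_t$ are invertible.

Since $\gamma>\gamma_{\rm h}$, hypothesis (H$_1$) makes $q$ uniformly negative on $\ker c$. So $\Psi$ is invertible. Let $\Omega_t$ be the compression of $\Psi^{-1}$ to times $k\ge t$, shifted back. Then $\Omega_t$ converges in norm to a Hermitian Fredholm Toeplitz operator $\Omega$.

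By Lemma 7(iii), $\gamma^{-1}\Psi^{-1}$ is locally Lipschitz in $\gamma$ and decreases at a locally uniform positive rate. The same holds for $\gamma^{-1}\Omega$. Since $\Omega$ is Fredholm, its positive spectrum is bounded away from zero. After any sufficiently small increase of $\gamma$, the operator is therefore uniformly positive on the old positive spectral subspace and uniformly negative on its complement, and hence invertible. So $\Omega$ fails to be invertible for only countably many $\gamma$. We exclude these too.

Now $\Psi[Z_t]=\Omega_t^{-1}\to\Omega^{-1}$. Let $P$ be the orthogonal projection onto $(\ker\mathcal O)^\perp$, so that $\hat C=\hat CP$ and $P\hat A=P\hat AP$. Then $PZ_tP$ converges, and hence $\Delta_t\to\Delta$. The matrix $\Delta_t^{-1}$ is the Schur complement of $\Omega_{t+1}$ in $\Omega_t$, so it stays bounded. Thus $\Delta$ is invertible, and $PG_t$ has a limit $G'$.

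Passing to the limit entrywise in the factorization of $\Psi[Z_t]$ gives
$$\Omega^{-1}=\Theta'\operatorname{diag}(\Delta)\,\Theta'^*,$$
where $\Theta'$ is Toeplitz with symbol $\theta(z)=I+\hat C(zI-\hat A)^{-1}G'$. So $\Theta'$ is onto, and the square matrix $\theta(z)$ is invertible for $|z|\ge1$. Since
$$\det(zI-\hat A+G'\hat C)=\det(zI-\hat A)\det\theta(z),$$
the matrix $\hat A-G'\hat C$ is stable. It leaves $\ker P$ invariant, so $P\hat A-G'\hat C$ is stable as well.

By (7),
$$Z_{t+1}P=\hat A(Z_tP)(P\hat A-PG_t\hat C)^*+\hat BR^{-1}(P\hat B-PG_t\hat D)^* .$$
This linear recursion has convergent coefficients and a stable limit. Hence $Z_tP$ converges. Then $G_t\to G$, and (7) shows that $Z_t$ converges. Since $PG=G'$, replacing $G'$ by $G$ does not change $\theta$. So $\hat A-G\hat C$ is stable. ∎

**Proposition 11.** *Assume (C$_1$) and (C$_2$). Then $q$ is uniformly negative on $\ker c$ if and only if $\delta_t=\kappa-\nu(X)-\nu(Z)$ for all large $t$. In that case $\delta_t=\kappa-\nu(X)-\nu(Z_t)$ for all $t$.*

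**Proof.** Let $\mathcal M_t\subset\mathcal B$ be the finite-dimensional space given by $s_k=0$ for $k\ge t$. By (13), the restriction $q_t$ of $q$ to $\mathcal M_t$ is nondegenerate, and $\nu(q_t)=\kappa-\nu(X)+tm_2$.

Let $\Phi_t$ be the restriction of $q$ to $\mathcal K_t=\mathcal M_t\cap\mathcal B_t$. Since $\Psi_t$ is invertible, $\mathcal M_t$ is the $q$-orthogonal direct sum of $\mathcal K_t$ and $(\Pi_t\mathcal C)^\sharp$. So $\Phi_t$ is nondegenerate, and (14) gives
$$\delta_t=\kappa-\nu(X)-\nu(\Phi_t).\tag{16}$$
Identify these forms with their Gram operators, and regard $\xi_t$ as a linear map on $\mathcal K_t$. Then
$$Z_t=\xi_t\Phi_t^{-1}\xi_t^* .\tag{17}$$
Indeed, let $N=(\Pi_tc,\xi_t)$ on $\mathcal M_t$. Both sides of (17) are the Schur complement of $\Psi_t$ in $Nq_t^{-1}N^*$. For the left side, eliminate $c_0,\dots,c_{t-1}$ successively by (7). For the right side, use the decomposition of $\mathcal M_t$.

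Suppose $q$ is uniformly negative on $\ker c$. An element of $\mathcal K_t$ with $\xi_t=0$ lies in $\ker c$. So $\Phi_t$ is negative definite on $\ker\xi_t$. Its $\Phi_t$-orthogonal complement is $\operatorname{ran}\Phi_t^{-1}\xi_t^*$, and (17) gives $\nu(\Phi_t)=\nu(Z_t)$.

By (15), every $b\in\mathcal K_t$ satisfies
$$q(b)\le\|\Psi^{-1}\|\,\|\mathcal O\xi_tb\|^2\le M|\xi_tb|^2,$$
with $M>0$ independent of $t$. Let $Z_ta=\lambda a$ with $\lambda>0$ and $|a|=1$. Taking $b=\Phi_t^{-1}\xi_t^*a$ gives $\lambda\le M\lambda^2$. So the positive eigenvalues of $Z_t$ are at least $1/M$, and $\nu(Z_t)=\nu(Z)$ for large $t$. With (16), this proves both formulas for $\delta_t$.

Conversely, suppose $\nu(\Phi_t)=\nu(Z)$ for large $t$, and suppose some $h\in\ker c$ has $q(h)>0$. Let $h_t\in\mathcal K_t$ be obtained from $h$ by setting $s_k=0$ for $k\ge t$. Then $q(h_t)\to q(h)$ and $\xi_th_t\to0$.

Let $(a_i)$ be a basis of the positive spectral subspace of $Z$. By (17), the $q$-Gram matrix of $h_t$ and the vectors $\Phi_t^{-1}\xi_t^*a_i$ converges to
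$$\operatorname{diag}\big(q(h),\,[a_i^*Za_j]\big)>0 .$$
Thus $\nu(\Phi_t)>\nu(Z)$ for large $t$, a contradiction. So $q\le0$ on $\ker c$. Being nondegenerate there, it is uniformly negative. ∎

**Proof (Theorem 5).** Part (iii) is contained in Proposition 11.

For (ii), let $\gamma>\gamma_{\rm opt}$. By Theorem 3 and Proposition 10, conditions (C$_1$) and (C$_2$) hold outside a countable set. Equations (11) and (14) give $\delta_t\ge0$. Since $\gamma>\gamma_{\rm h}$, Proposition 11 gives the rest of (C$_3$).

For (i), let $L:\mathcal C\to U$ be the map $(u,y)\mapsto(g_k)$. It applies $\Theta^{-1}$, then the coisometry $\varepsilon\mapsto(S_k^*\varepsilon_k)$, and then regroups the scalar entries into blocks of size $m_2$. So $L$ is bounded and onto. It is causal because $\delta_t\ge0$.

Put $\mathcal N=\ker Lc$. By (15) and Proposition 11, $q$ is uniformly negative on $\mathcal N$ and positive on its $q$-orthogonal complement. In particular $w$ is bounded below on $\mathcal N$.

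Let $w_\circ\perp w\mathcal N$. Then $b=J^{-1}w^*w_\circ$ is $q$-orthogonal to $\mathcal N$, so $q(b)\ge0$. By Proposition 9 and Lemma 7(i), $b\in\mathcal B^-$. Hence $b=0$ and $w_\circ=0$. Thus $w$ maps $\mathcal N$ bijectively onto $W$. So $L$ is well posed, with gain less than $\gamma$, and Lemma 8 applies. The observer has $n$ states, and the queue has $\delta_t\le\kappa$.

Finally, $\Delta_k$ tends to an invertible matrix, so the $S_k$ can be chosen to converge. The queue length is eventually constant by (C$_3$). Replace $G_k$ and $S_k$ by their limits for $k\ge k_0$. Since $\hat A-G\hat C$ is stable, this changes $L$ by a causal operator whose norm tends to zero as $k_0\to\infty$. For large $k_0$, Lemma 8 then gives an admissible controller with gain less than $\gamma$ and eventually constant coefficients. ∎
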